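# How Many Samples per Dimension? The Constant in Pseudodimension Bounds for Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

To estimate every mean in a family of pseudodimension $d$ within $\xi$, with failure probability $\eta$, the MiSoSouP algorithms of Riondato and Vandin draw $(d+\ln(1/\eta))/\xi^2$ transactions. The theorem behind this formula contains an unspecified universal constant, which the formula sets to 1. We ask whether this choice is valid, in general and for the qualities of subgroups. In general it is not: the coefficient of $d$ must be at least $1.189$. We prove that $(2.5\,d+\ln(2/\eta))/\xi^2$ samples suffice for every family and every $\xi\le 1/2$, and that $2.5$ can be lowered to $2.23$ for small $\xi$. The constant is thus determined within a factor of two as $\xi\to0$, whereas textbook chaining gives a value in the thousands. The proof uses a short potential argument and no packing bound. A weighted form of it shows that, for the 1-quality and $\eta\le1/10$, the coefficient 1 is valid after all, even when $d$ is the exact pseudodimension.

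CCS Concepts: • **Theory of computation → Sample complexity and generalization bounds**; • **Information systems → Data mining**.

Additional Key Words and Phrases: Uniform Convergence, VC-dimension, Explicit Constants

## 1 INTRODUCTION

Subgroup discovery looks for describable parts of a dataset on which a target attribute behaves unusually. MiSoSouP [19] performs this search on a random sample, whose size is derived from the following statement [19, Thm. 3.4]. If a family of functions with values in an interval of length 1 has pseudodimension at most $d$, then

$$n=\frac1{\xi^2}\Big(d+\ln\frac1\eta\Big)\tag{1}$$

samples bring all empirical means within $\xi$ of the true means, with probability at least $1-\eta$.

The result cited for (1), by Li, Long, and Srinivasan [11], holds up to a universal constant factor. An implementation needs a number in place of that factor. MiSoSouP uses 1, and other sampling algorithms [17, 18] use $0.5$, following experiments by Löffler and Phillips [13].

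The choice matters more as the estimate of the dimension improves. MiSoSouP evaluates (1) at an upper bound to the pseudodimension, and its authors ask for matching bounds. Suppose that the exact pseudodimension were available. *Would the algorithm still be correct if it used that value?*

### 1.1 Contributions

We show that (1) is false as a general statement, and that the answer for the 1-quality is nevertheless yes.

- We prove that $(2.5\,d+\ln(2/\eta))/\xi^2$ samples suffice for every family and every $\xi\le1/2$, with $2.23$ in place of $2.5$ for small $\xi$ (Thm. 4.1). We also obtain the tail bound $(77\,n\xi^2/d)^de^{-2n\xi^2}$, which has Hoeffding's exponent and no unspecified constant.
- We show that no coefficient of $d$ below $1.189$ is valid, whatever the coefficient of $\ln(1/\eta)$ (Thm. 4.6). The value $0.5$ already fails for conjunctions of threshold conditions.
- We prove that (1) holds for the functions that define the 1-quality, for every language, whenever $\eta\le1/10$ and $\xi<1/4$ (Thm. 5.1). These functions gain a factor of four over the general case, so the argument needs a general constant well below 4.

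We do not determine the optimal coefficient exactly.

## 2 RELATED WORK

The order $(d+\ln(1/\eta))/\xi^2$ is due to Talagrand [22], building on Haussler's packing bound [7]; see also [11]. Talagrand's tail bounds have the same shape as ours, with an unspecified constant. Symmetrization and Dudley's integral, with the constants in [4, Ch. 3], give a coefficient of $d$ in the thousands.

Bounds based directly on the growth function, such as Devroye's [3], are numerically better, but their coefficient of $d$ grows logarithmically with the sample size. Recent explicit inequalities [8, 14] also retain a growth-function term. Liu [12] characterizes Gaussian suprema by a rate-distortion integral, up to universal constants. We know of no earlier proof of (1) with a single-digit factor.

Kontorovich and Pinelis [10] find the exact asymptotic constant for agnostic learning of the easiest class of a given VC-dimension. They regard the constant for the hardest class as out of reach of current methods. We study the hardest class, for uniform deviations.

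Our upper bound draws on several existing ideas. Nested exponential weights with one rate per scale appear in online prediction [1] and in Guerra's interpolation [5]. Replacing the unseen part of a sequence by random points is the random playout of Rakhlin et al. [15], which Haghtalab et al. [6] use in Poissonized form. Comparing weak noise with erasures is in the spirit of Samorodnitsky [20], and the quantity we bound is a Shtarkov sum [21]. Our contribution is the particular potential and the inequality that controls it (Lemma 4.4). The lower bound applies the known formula for the ground state of spherical spin glasses [2, 9].

## 3 PRELIMINARIES

### 3.1 Pseudodimension

Let $X_1,X_2,\dots$ be independent with law $P$. We write $Pf=\mathbb E f(X_1)$ and $P_nf=\frac1n\sum_{i\le n}f(X_i)$, and use $\mathbb E_x$ for an average over $x\sim P$. Families of functions are assumed countable. On a finite dataset this is no restriction, since a countable dense subfamily has the same suprema.

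The *pseudodimension* $\mathsf{PD}(\mathcal F)$ is the VC-dimension of the binary functions $(x,y)\mapsto\mathbf 1[y\le f(x)]$, $f\in\mathcal F$. For a binary family it equals the VC-dimension. Throughout, $d\ge1$ is an integer.

By the Sauer–Shelah lemma, a binary family of VC-dimension at most $d$ has at most $\sum_{k\le d}\binom Nk$ restrictions to any $N$ points. When $N$ is Poisson with mean $m$, the expectation of this bound is

$$Z_d(m)=\sum_{k=0}^d\frac{m^k}{k!}.\tag{2}$$

### 3.2 Subgroup discovery

Let $P$ be uniform on a dataset $\mathcal D$, and let $T(x)\in\{0,1\}$ be the target of transaction $x$. Put $\mu=PT$. For a subgroup $Y$ in a language $\mathcal L$, let $\mathbf 1_Y$ be the indicator of its cover, and let

$$\rho_Y=\mathbf 1_Y\cdot(T-\mu),\qquad \mathcal P=\{\rho_Y:Y\in\mathcal L\}.$$

The *generality* of $Y$ is $P\mathbf 1_Y$, and its *1-quality* is $P\rho_Y$. By [19, Thm. 4.1], MiSoSouP-1 returns an $\varepsilon$-approximation of the top-$k$ subgroups whenever its sample satisfies

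$$|P_n\rho_Y-P\rho_Y|\le\varepsilon/4\quad\text{for all }Y\in\mathcal L.\tag{3}$$

## 4 BOUNDS FOR GENERAL FAMILIES

Our main result is the following.

**Theorem 4.1.** *Let $\mathcal F$ be a family of functions with values in $[0,1]$ and $\mathsf{PD}(\mathcal F)\le d$. Let $\xi\in(0,1/2]$ and $\eta\in(0,1)$.*

1. *If $n\xi^2\ge d$, then*
$$\Pr\Big(\sup_f\,(P_nf-Pf)\ge\xi\Big)\le\Big(\frac{77\,n\xi^2}{d}\Big)^de^{-2n\xi^2},$$
*and the same holds for $Pf-P_nf$.*
2. *If*
$$n\ge\frac1{\xi^2}\Big(2.5\,d+\ln\frac2\eta\Big),\tag{4}$$
*then, with probability at least $1-\eta$, $|P_nf-Pf|<\xi$ for all $f\in\mathcal F$.*
3. *There is an absolute constant $\xi_0>0$ such that, for $\xi\le\xi_0$, the coefficient $2.5$ in (4) can be replaced by $2.23$.*

We derive it in Sect. 4.2 from an inequality for binary families.

### 4.1 A Chernoff bound for a whole family

Let $\mathcal X$ be finite, and let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be nonempty with VC-dimension at most $d$. Fix a function $h:\mathcal X\to[0,\infty)$, a real $\lambda>0$, and an integer $J\ge0$. Only $h\equiv1$ is needed until Sect. 5. Put $K_0=(1+\sqrt2)/2$, $\lambda_j=2^j\lambda$, and $u_j(x)=e^{\lambda_jh(x)}$. Define

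$$q_j=K_0\big(\sqrt{u_j}-1\big)^2,\quad\omega_j=2^{-j-1}\quad(0\le j<J),\qquad\quad q_J=u_J-1,\quad\omega_J=2^{-J}.$$

The $\omega_j$ sum to 1. With $q_{-1}=0$, the functions $q_j$ are nondecreasing in $j$. For the last step, this follows from $v^4-1\ge6(v-1)^2$ for $v\ge1$.

**Theorem 4.2.** *For every integer $n\ge1$,*

$$\mathbb E\max_{f\in\mathcal F}\ \prod_{i=1}^n\frac{e^{\lambda h(X_i)f(X_i)}}{Pe^{\lambda hf}}\ \le\ 2\prod_{j=0}^JZ_d(n\,Pq_j)^{\omega_j}.\tag{5}$$

For a fixed $f$, the product on the left has expectation 1. When $h\equiv1$ and $\lambda$ is small, (5) says that the maximum costs about the number of restrictions of $\mathcal F$ to $n\lambda^2$ points.

The proof reveals the sample over time. The part not yet revealed is represented by auxiliary Poisson samples, one for each level $j$, which split $\mathcal F$ into cells. As these samples shrink, cells merge, and the resulting drop in a potential pays for the revealed points.

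*4.1.1 The potential.* Fix a time $t\in[0,n]$ and scores $w\in\mathbb R^{\mathcal F}$. Let $S_0,\dots,S_J$ be independent Poisson processes on $\mathcal X$, where $S_j$ has intensity

$$(n-t)\big(q_j(x)-q_{j-1}(x)\big)P(x)\quad\text{at }x.$$

For $C\subseteq\mathcal F$, let $C/S$ be the partition of $C$ into classes of functions that agree on $S$. For nonempty $C$ define, from level $J$ down to level 0,

$$B_J(C)=\max_{f\in C}e^{\lambda_Jw_f},\qquad A_j(C)=\mathbb E\sum_{C'\in C/S_j}B_j(C'),\qquad B_{j-1}(C)=\sqrt{A_j(C)}.$$

All these functions vanish at $C=\emptyset$. The potential is $A_0(\mathcal F)$.

To each of these functions, each nonempty $C$, and each $x$, we attach a number $p_x\in[0,1]$:

- For $B_J(C)$ it is $f^*(x)$, where $f^*$ maximizes $w$ on $C$, with ties broken by a fixed order.
- For $A_j(C)$ it is $\mathbb E\sum_{C'}p_x(C')B_j(C')/A_j(C)$, where $p_x(C')$ is the number attached to $B_j(C')$.
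- For $B_{j-1}(C)$ it is the number attached to $A_j(C)$.

Let $G$ be any of these functions. Write $G^x$ for $G$ evaluated at the scores $w_f+h(x)f(x)$, and $\partial_tG$ for its time derivative at fixed $w$. Let $C^{x,y}=\{f\in C:f(x)=y\}$ and

$$\Delta_xG(C)=G(C^{x,0})+G(C^{x,1})-G(C).$$

*4.1.2 The effect of one point.* We need an elementary inequality first.

**Lemma 4.3.** *For $p\in[0,1]$ and $u\ge1$,*

$$0\le\sqrt{1-p+pu^2}-(1-p+pu)\le K_0(\sqrt u-1)^2\big(\sqrt p+\sqrt{1-p}-1\big).$$

*Proof.* Let $v=\sqrt{p(1-p)}$. The middle expression equals

$$\frac{(u-1)^2v^2}{\sqrt{1-p+pu^2}+(1-p+pu)}.$$

By Cauchy–Schwarz, $\sqrt{1-p+pu^2}\ge(1+u)v$. Also $1-p+pu\ge2\sqrt u\,v$. The denominator is therefore at least $(1+\sqrt u)^2v$, and the fraction is at most $(\sqrt u-1)^2v$. Finally,

$$\sqrt p+\sqrt{1-p}-1=\frac{2v}{1+\sqrt p+\sqrt{1-p}}\ge\frac v{K_0}.\qquad\square$$

**Lemma 4.4.** *Let $(G,b)$ be either $(B_j,q_j)$ or $(A_j,q_{j-1})$, and let $C\neq\emptyset$. Then, for all $x$,*

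- (i) $p_xG(C)\le G(C^{x,1})\le G(C)$ *and* $(1-p_x)G(C)\le G(C^{x,0})\le G(C)$;
- (ii) $G^x(C)\ge\big(1-p_x+p_xu_j(x)\big)G(C)$.

*Moreover,*

$$\mathbb E_x\Big[G^x(C)-\big(1-p_x+p_xu_j(x)\big)G(C)\Big]+\partial_tG(C)\le\mathbb E_x\big[b(x)\,\Delta_xG(C)\big].\tag{6}$$

*Proof.* We follow the order of the definitions.

*The function $B_J$.* Here $\partial_tG=0$ and $p_x\in\{0,1\}$, and (i) and (ii) are immediate. Let $u=u_J(x)$. If $p_x=1$, then $G^x(C)=uG(C)$ and $\Delta_xG(C)\ge0$. If $p_x=0$, then $\Delta_xG(C)=G(C^{x,1})\le G(C)$, so

$$G^x(C)=\max\{G(C),\,uG(C^{x,1})\}\le G(C)+(u-1)\Delta_xG(C).$$

In both cases (6) holds pointwise in $x$, with $b=q_J$.

*From $B_j$ to $A_j$.* The cells of $C^{x,y}/S$ are the nonempty sets $(C')^{x,y}$ with $C'\in C/S$. Hence (i) and (ii) follow by summing over cells and taking expectations.

The derivative of a Poisson expectation with respect to the intensity at $x$ is the expected effect of adding the point $x$. Adding $x$ to $S_j$ splits each cell according to $f(x)$. Therefore

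$$\partial_tA_j(C)=\mathbb E\sum_{C'\in C/S_j}\partial_tB_j(C')-\mathbb E_x\big[(q_j(x)-q_{j-1}(x))\,\Delta_xA_j(C)\big].$$

Summing (6) for $B_j$ over cells, taking expectations, and using this identity gives (6) for $A_j$.

*From $A_{j+1}$ to $B_j$.* Let $G=A_{j+1}$. Fix $x$, and write $p=p_x$ and $u=u_j(x)$, so that $u_{j+1}(x)=u^2$. Put

$$r_y=\frac{G(C^{x,y})}{G(C)},\qquad R=\frac{G^x(C)}{G(C)},\qquad R_0=1-p+pu^2.$$

By induction, $p\le r_1\le1$, $\;1-p\le r_0\le1$, and $R\ge R_0\ge1$. Property (i) for $B_j$ follows from $r_y\le\sqrt{r_y}\le1$. Property (ii) follows from the first inequality of Lemma 4.3.

The function $z\mapsto\sqrt z-z/2$ increases on $[0,1]$ and decreases on $[1,\infty)$. Together with Lemma 4.3, this gives

$$\begin{aligned}\sqrt R-(1-p+pu)-\tfrac12(R-R_0)&\le\sqrt{R_0}-(1-p+pu)\\&\le q_j(x)\big(\sqrt p+\sqrt{1-p}-1\big)\\&\le q_j(x)\Big(\sqrt{r_0}+\sqrt{r_1}-1-\tfrac12(r_0+r_1-1)\Big).\end{aligned}$$

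Average over $x$ and add inequality (6) for $G$, divided by $2G(C)$. The result is

$$\mathbb E_x\big[\sqrt R-(1-p+pu)\big]+\frac{\partial_tG(C)}{2G(C)}\le\mathbb E_x\big[q_j(x)(\sqrt{r_0}+\sqrt{r_1}-1)\big].$$

This is (6) for $B_j=\sqrt G$, divided by $B_j(C)$. $\square$

*4.1.3 Proof of Theorem 4.2.* Let $N_t$ be a Poisson process of rate 1, independent of the $X_i$. Define

$$z_f=Pe^{\lambda hf}=1+\mathbb E_x[(u_0(x)-1)f(x)],\qquad w_f(t)=\sum_{i\le N_t}h(X_i)f(X_i)-\frac t\lambda(z_f-1).$$

Let $M_t$ be $A_0(\mathcal F)$ evaluated at time $t$ and scores $w(t)$.

*The potential decreases in expectation.* Between arrivals the scores are affine in $t$. Outside finitely many crossing times, all maximizers in a set $C$ have the same slope. The motion of the scores therefore contributes

$$-2^j\,\mathbb E_x[(u_0(x)-1)p_x]\;G(C)$$

to the derivative of $G(C)$, for $G\in\{A_j,B_j\}$. This is clear for $B_J$, and both steps of the recursion preserve it.

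Arrivals occur at rate 1, and an arrival at $x$ changes $A_0$ into $A_0^x$. The total drift of $M_t$ is thus the left side of (6) for $G=A_0$ and $C=\mathcal F$. It is nonpositive because $q_{-1}=0$. All terms are bounded by $ce^{cN_n}$ for some constant $c$, so we may integrate the drift to get $\mathbb EM_n\le M_0$.

*The initial value.* At time 0 all scores vanish. Let $\Pi_j=\mathcal F/(S_0\cup\dots\cup S_j)$. This union has a Poisson number of points with mean $nPq_j$, so $\mathbb E|\Pi_j|\le Z_d(nPq_j)$ by (2).

Put $\Sigma_j=\mathbb E\sum_{C\in\Pi_j}B_j(C)$. Then $M_0=\Sigma_0$ and $\Sigma_J=\mathbb E|\Pi_J|$. For $j<J$, Cauchy–Schwarz gives

$$\Sigma_j=\mathbb E\sum_{C\in\Pi_j}\sqrt{A_{j+1}(C)}\le\sqrt{\mathbb E|\Pi_j|\cdot\Sigma_{j+1}}.$$

Hence $M_0\le\prod_jZ_d(nPq_j)^{\omega_j}$.

*The final value.* At time $n$ all the $S_j$ are empty, so $M_n=\max_fe^{\lambda w_f(n)}$. For each $f$,

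$$\begin{aligned}\mathbb E\big[e^{\lambda w_f(n)}\mathbf 1[N_n\ge n]\ \big|\ X_1,\dots,X_n\big]&=e^{-n(z_f-1)}\sum_{k\ge n}\frac{e^{-n}n^k}{k!}z_f^{\,k-n}\prod_{i\le n}e^{\lambda h(X_i)f(X_i)}\\&=\Pr\big(\mathrm{Poisson}(nz_f)\ge n\big)\prod_{i\le n}\frac{e^{\lambda h(X_i)f(X_i)}}{z_f}.\end{aligned}$$

The probability is at least $1/2$, because $z_f\ge1$ and the integer $n$ is a median of $\mathrm{Poisson}(n)$. Maximizing over $f$ and taking expectations shows that the left side of (5) is at most $2\,\mathbb EM_n\le2M_0$. $\square$

### 4.2 Bounds to the sample size

From now on $\lambda\in(0,2]$, and $J$ is the least $j\ge0$ with $\lambda_j\ge0.95$. For $h\equiv1$, define $K(\lambda)=\lambda^{-2}\prod_jq_j^{\omega_j}$.

**Lemma 4.5.** *We have $K(\lambda)\le1.77$ and $\limsup_{\lambda\to0}K(\lambda)\le K_0$. If $h\equiv1$ and $n\lambda^2\ge13d$, then the right side of (5) is at most $\big(eK(\lambda)\,n\lambda^2/d\big)^d$.*

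*Proof.* On $[0.95,2]$ we have $K(\lambda)=(e^\lambda-1)/\lambda^2$. This function is convex, with endpoint values below $1.758$ and $1.598$. For $\lambda<0.95$,

$$K(\lambda)=\varphi(\lambda)\sqrt{K_0K(2\lambda)},\qquad\text{where }\varphi(\lambda)=\frac{e^{\lambda/2}-1}{\lambda/2}.\tag{7}$$

On $[0.475,0.95)$, this makes $K^2$ a series in the powers $\lambda^k$, $k\ge-1$, with nonnegative coefficients, so $K^2$ is convex. The endpoint values of $K$ are below $1.644$ and $1.766$.

For $\lambda<0.475$ we have $\varphi(\lambda)\le1.129$, and induction on $J$ gives $K(\lambda)\le1.129\sqrt{1.77K_0}<1.77$. Since $\varphi(\lambda)\to1$, (7) also gives the claim about the limit.

Using $d!\ge e(d/e)^d$, we get, for $m\ge3.9d$,

$$Z_d(m)\le\frac{m^d}{d!}\cdot\frac1{1-d/m}\le\frac12\Big(\frac{em}d\Big)^d.$$

This applies to every $m=nq_j$, since $nq_j\ge K_0n\lambda^2/4\ge3.9d$. The last claim follows because the $\omega_j$ sum to 1. $\square$

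*Proof of Theorem 4.1.* We claim that, for $\lambda\le2$ and $n\lambda^2\ge13d$,

$$\mathbb E\exp\Big(\lambda n\sup_f(P_nf-Pf)\Big)\le e^{n\lambda^2/8}\Big(\frac{eK(\lambda)\,n\lambda^2}d\Big)^d.\tag{8}$$

By monotone convergence we may take $\mathcal F$ finite. Let $U_i$ be independent and uniform on $[0,1]$, and replace $f(X_i)$ by $\mathbf 1[U_i\le f(X_i)]$. By Jensen's inequality, this can only increase the left side.

The new family is binary, has VC-dimension at most $d$, and is constant on the parts of a finite partition. Thus Thm. 4.2 applies. Lemma 4.5 and Hoeffding's lemma, $Pe^{\lambda f}\le e^{\lambda Pf+\lambda^2/8}$, give (8). Complementing the binary functions gives the same bound for $Pf-P_nf$.

Put $\lambda=a\xi$ and $y=n\xi^2/d$. By Markov's inequality, each of the two tails has probability at most $e^{-d\,g(y)}$, where

$$g(y)=\Big(a-\frac{a^2}8\Big)y-\ln\big(eK(\lambda)a^2y\big).$$

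For part 1, take $a=4$ and note that $16\cdot1.77\,e<77$.

For part 2, take $a=3$. Then $g(2.5)\ge4.6875-\ln108.3>0$, and $g'\ge1$ on $[2.5,\infty)$. Under (4) we get $d\,g(y)\ge\ln(2/\eta)$, so each tail is at most $\eta/2$.

For part 3, take $a=8/3$ and $\xi$ so small that $K(\lambda)\le1.22$. Then $g(2.23)\ge3.964-\ln52.6>0$, and $g'\ge1$ on $[2.23,\infty)$. We conclude as in part 2.

In all three cases, $\lambda\le2$ and $n\lambda^2=a^2yd\ge13d$. $\square$

For example, with $d=10$, $\xi=0.01$, and $\eta=0.1$, the size (4) is about $280{,}000$. Formula (1) gives about $123{,}000$.

### 4.3 A lower bound

Let

$$c_0=\frac1{2\pi}\Big(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\Big)^2=1.189\ldots$$

**Theorem 4.6.** *For every $0<c<c_0$ there is $\gamma>0$ with the following property. For all large $d$, there are a finite dataset and a binary family $\mathcal F$ on it, with $\mathsf{PD}(\mathcal F)\le d$, such that*

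$$\liminf_{n\to\infty}\ \Pr\Big(\max_f\,(P_nf-Pf)>\sqrt{cd/n}\Big)\ge1-e^{-\gamma d}.$$

Consequently, fix any $c<c_0$, any $c'>0$, and any $\eta$. For large $d$ and small enough $\xi$, a sample of size $\lceil(cd+c'\ln(1/\eta))/\xi^2\rceil$ fails with probability close to 1. In particular, Theorem 3.4 of [19] does not hold as stated.

The family consists of halfspaces. We use the following known result.

**Theorem 4.7 ([2, 9]).** *Let $\chi$ be a nonlinear polynomial with nonnegative coefficients and $\chi(0)=0$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance $\chi(\langle v,v'\rangle)$. Then*

$$\lim_{d\to\infty}\frac{\mathbb E\max_vH_v}{\sqrt d}=\inf_\phi\ \frac12\Big[\chi'(0)\phi(0)+\int_0^1\Big(\chi''\phi+\frac1\phi\Big)\Big],\tag{9}$$

*where $\phi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.*

The cited papers write the linear term as a deterministic external field. The two forms agree by rotational invariance, because the norm of a standard Gaussian vector differs from $\sqrt d$ by $O(1)$ in expectation.

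*Proof of Theorem 4.6.* Let $X$ be standard Gaussian in $\mathbb R^d$. The functions $f_v=\mathbf 1[\langle v,\cdot\rangle\ge0]$, for unit vectors $v$, have VC-dimension at most $d$, and

$$\mathrm{Cov}\big(f_v(X),f_{v'}(X)\big)=\frac1{2\pi}\arcsin\langle v,v'\rangle.\tag{10}$$

The Taylor series of $\arcsin$ has nonnegative coefficients. Let $\chi$ be a truncation of it, let $s_1=1/\sqrt2$, and fix $0<\theta<2$. Since $(1-s^2)^{-1/2}\ge2s$, every long enough truncation satisfies $\chi'(s)\ge\theta s$ on $[0,s_1]$. For $\phi$ as in (9), integration by parts gives

$$\chi'(0)\phi(0)+\int_0^{s_1}\chi''\phi=\chi'(s_1)\phi(s_1)-\int_0^{s_1}\chi'\phi'\ \ge\ \theta\Big(s_1\phi(s_1)-\int_0^{s_1}s\,\phi'(s)\,ds\Big)=\theta\int_0^{s_1}\phi.$$

By the arithmetic–geometric mean inequality, (9) is at least $s_1\sqrt\theta+\int_{s_1}^1\sqrt{\chi''}$. As $\theta\to2$ and the truncation grows, this tends to

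$$1+\int_{s_1}^1\frac{s^{1/2}\,ds}{(1-s^2)^{3/4}}=1+\int_0^{\pi/4}\sqrt{\cot\alpha}\,d\alpha=1+\int_0^1\frac{2\,dv}{1+v^4}=\sqrt{2\pi c_0}.$$

On a finite set of vectors, the omitted Taylor terms add an independent centered Gaussian process, which cannot decrease the expected maximum. Fix $c_1\in(c,c_0)$. For all large $d$ there is therefore a finite set $V$ on which the centered Gaussian process with covariance (10) has expected maximum greater than $\sqrt{c_1d}$.

The halfspaces indexed by $V$ cut $\mathbb R^d$ into finitely many cells. Approximate the cell probabilities by rationals, and form a dataset with the corresponding number of copies of one point from each cell. The expected maximum of a Gaussian vector is continuous in its covariance, so the strict inequality persists.

By the central limit theorem, $\big(\sqrt n(P_nf_v-Pf_v)\big)_{v\in V}$ converges to this Gaussian vector, whose variances are at most $1/4$. By Gaussian concentration, its maximum exceeds $\sqrt{cd}$ with probability at least $1-\exp(-2(\sqrt{c_1}-\sqrt c)^2d)$. $\square$

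Any finite binary family is the family of covers of a language: use one Boolean attribute for each function. Hence (1) can fail for the generalities of subgroups.

*A simpler obstruction to the value $0.5$.* Take $d$ numerical attributes and the subgroups $\bigwedge_i(A_i\le\theta_i)$ with $\theta_i\ge0$. Their covers have VC-dimension at most $d$. Let the dataset contain, for each attribute and each $k\in\{1,\dots,M\}$, one transaction with value $k$ on that attribute and 0 elsewhere.

The Gaussian limit of the normalized deviations is $W(Y)-P\mathbf 1_Y\cdot W(\mathcal D)$, where $W$ is white noise with variance measure $P$. The maximum of $W(Y)$ is a sum of $d$ maxima of Gaussian random walks, each of total variance $1/d$. Its expectation tends to $\sqrt{2d/\pi}$ as $M\to\infty$, and the second term costs at most 1 in expectation. Concluding as above, this language needs a coefficient of at least $2/\pi>0.63$.

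## 5 THE SAMPLE SIZE OF MiSoSouP-1

We now show that the failure of (1) does not extend to the family $\mathcal P$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1/10]$, and $d\ge\mathsf{PD}(\mathcal P)$. If*

$$n\ge\frac{16}{\varepsilon^2}\Big(d+\ln\frac1\delta\Big),\tag{11}$$

*then (3) holds with probability at least $1-\delta$. Hence MiSoSouP-1 is correct for these parameters with any upper bound $d\ge1$ to the pseudodimension, including the exact value.*

The functions in $\mathcal P$ have a range of length 1. At a given transaction, however, they take only two values, which differ by $|T-\mu|$, and the mean square of this difference is at most $1/4$. Let $h=2|T-\mu|$. The next lemma shows that, for the quantities we need, the worst case is $\mu=1/2$, where $h\equiv1$.

**Lemma 5.2.** *We have $P\psi(h)\le\psi(1)$ in each of the following cases:*

1. $\psi(z)=e^{\lambda z}-1$ *with* $0<\lambda\le2$;
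2. $\psi(z)=(e^{\lambda z/2}-1)^2$ *with* $0<\lambda\le0.95$;
3. $\psi(z)=e^{\lambda z/2}-1-\lambda z/2$ *with* $0<\lambda\le1.25$.

*Proof.* Let $s=|1-2\mu|$. Then $h=1\pm s$ with probability $(1\mp s)/2$. In case 1,

$$Pe^{\lambda h}=e^\lambda(\cosh\lambda s-s\sinh\lambda s)\le e^\lambda,$$

because $\cosh z-1=\sinh z\tanh(z/2)\le(z/2)\sinh z$.

In cases 2 and 3, $\psi(z)=\sum_{k\ge2}a_kz^k$ with $a_k\ge0$, and $\psi(2)\le8\psi(1)$. Indeed, the ratio $\psi(2)/\psi(1)$ equals $(e^{\lambda/2}+1)^2<7$ in case 2, and is at most $8(e^\lambda-1-\lambda)/\lambda^2<7$ in case 3. For $k\ge2$,

$$Ph^k=(1-s^2)\,\frac{(1+s)^{k-1}+(1-s)^{k-1}}2\le(1-s^2)\big(1-s^2+2^{k-2}s^2\big),$$

since the fraction is convex in $s^2$. Summing over $k$,

$$P\psi(h)\le(1-s^2)\Big((1-s^2)\psi(1)+\frac{s^2}4\psi(2)\Big)\le(1-s^4)\,\psi(1).\qquad\square$$

*Proof of Theorem 5.1.* We may assume $0<\mu<1$, as otherwise every $\rho_Y$ vanishes. Let $f_Y=\mathbf 1[\mathbf 1_Y=T]$ and $\phi_Y=h\,(f_Y-\frac12)$. Then

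$$2\rho_Y=\phi_Y+(T-\mu).\tag{12}$$

We have $f_Y(x)=1$ exactly when $\rho_Y(x)\ge(1-\mu)T(x)$. So the family $\{f_Y\}$ has VC-dimension at most $d$.

*An exponential moment for $\phi_Y$.* Let $\lambda\le1.25$ with $n\lambda^2\ge13d$. Let $P'$ be the distribution proportional to $e^{-\lambda h/2}P$. By a change of measure,

$$\mathbb E_P\max_Y\prod_{i\le n}\frac{e^{\lambda\phi_Y(X_i)}}{Pe^{\lambda\phi_Y}}=\mathbb E_{P'}\max_Y\prod_{i\le n}\frac{e^{\lambda h(X_i)f_Y(X_i)}}{P'e^{\lambda hf_Y}}.\tag{13}$$

Apply Thm. 4.2 to $P'$, with $J$ as in Sect. 4.2. Each $q_j$ increases with $h$ while $dP'/dP$ decreases with $h$, so $P'q_j\le Pq_j$. By cases 1 and 2 of Lemma 5.2, $Pq_j$ is at most its value for $h\equiv1$. Lemma 4.5 then bounds (13) by $(4.82\,n\lambda^2/d)^d$.

Since $|\phi_Y|=h/2$, case 3 of Lemma 5.2 gives

$$\ln Pe^{\lambda\phi_Y}-\lambda P\phi_Y\le P\big(e^{\lambda\phi_Y}-1-\lambda\phi_Y\big)\le e^{\lambda/2}-1-\lambda/2\le0.156\,\lambda^2.$$

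Therefore $U=n\max_Y(P_n\phi_Y-P\phi_Y)$ satisfies

$$\ln\mathbb Ee^{\lambda U}\le0.156\,n\lambda^2+d\ln\frac{4.82\,n\lambda^2}d.\tag{14}$$

*Splitting the error.* Put

$$L=\ln\frac2\delta,\qquad\alpha=\sqrt{\frac{2.95d+0.85L}n},\qquad\beta=\sqrt{\frac L{2n}}.$$

Since $\delta\le1/10$, we have $L\le1.302\ln(1/\delta)$. By Cauchy–Schwarz and (11),

$$(\alpha+\beta)^2\le\frac{4\alpha^2}{2.95}+\frac{4\beta^2}{1.05}\le\frac{4d+3.06L}n\le\frac{\varepsilon^2}4.$$

In particular $\alpha\le1/2$, so $\lambda=2.5\alpha$ is admissible in (14). With $y=n\alpha^2/d=2.95+0.85L/d$, we get

$$\ln\mathbb Ee^{\lambda(U-n\alpha)}\le-d\,\big(1.525\,y-\ln(30.125\,y)\big)\le-L.$$

The last step holds because the bracket is positive at $y=2.95$ and has derivative at least $1.18$ from there on.

Let $V=\sum_{i\le n}(T(X_i)-\mu)$ and $\lambda'=4\beta$. Hoeffding's lemma gives $\ln\mathbb Ee^{\lambda'(V-n\beta)}\le-L$.

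We combine the two bounds by Hölder's inequality, as in Rio [16]. For $1/\theta=1/\lambda+1/\lambda'$,

$$\Pr\big(U+V\ge n(\alpha+\beta)\big)\le\mathbb Ee^{\theta(U-n\alpha)+\theta(V-n\beta)}\le e^{-L}=\delta/2.$$

By (12), $\max_Y(P_n\rho_Y-P\rho_Y)=(U+V)/(2n)$. This exceeds $\varepsilon/4$ with probability at most $\delta/2$. For the other tail, replace $f_Y$ by $1-f_Y$ and $V$ by $-V$. $\square$

The variants of MiSoSouP for the 2-quality and the 1/2-quality also invoke (1) for the generalities. By Thm. 4.6, that step cannot be justified from the dimension alone. Replacing (1) by (4) makes it rigorous. Our examples do not show that these variants fail as implemented, because they evaluate (1) at an upper bound that can be much larger than the dimension.

## 6 CONCLUSIONS

The coefficient of the pseudodimension in the sample size for uniform estimation lies between $1.189$ and $2.23$ as $\xi\to0$, and $2.5$ suffices for every $\xi\le1/2$. Neither of the values used in practice, $0.5$ and $1$, is valid for all families, but a proved guarantee costs only a small factor more. For the 1-quality with $\delta\le1/10$ it costs nothing: any sharper bound to the pseudodimension can be used in MiSoSouP-1 with its present formula.

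The optimal coefficient remains open. Our upper bound uses the dimension only through the count (2), so one way to narrow the gap may be to use more of the structure of families that shatter no $d+1$ points.
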